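# A Lognormal Limit Law for the Hardness Distribution of Schöning's Random Walk

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding a random set of implied clauses to a formula turns the expected runtime of a local search solver into a random variable, called the hardness. Lorenz and Wörz conjectured that the hardness follows a Johnson SB distribution. For Schöning's random walk, they showed that it is built from quantities that are approximately Johnson SB distributed. The law of the hardness itself remained open.

We determine this law for the walk without restarts on uniquely satisfiable formulas in $n$ variables. Each implied clause of a fixed width $\ell\ge3$ is added independently with a probability $p$ bounded away from 1. We assume that the expected sample size $m$ is at least $n^{1.99}$ and that each variable occurs at most $\sqrt m\,n^{-0.99}$ times in the original formula. Then the logarithm of the hardness is asymptotically normal, with variance parameter $\kappa_\ell(1-p)n^2/m$ for an explicit constant $\kappa_\ell$. For these instances the conjecture therefore holds asymptotically in Kolmogorov distance.

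We also show that some structural assumption is necessary. For suitable formulas and clause pools within the model of Lorenz and Wörz, the rescaled hardness converges to a binomial law and stays away from all Johnson SB distributions.

## 1 Introduction

Stochastic local search (SLS) is one of the main approaches to the satisfiability problem. Its simplest representative is Schöning's random walk algorithm SRWA [Sch02]. The algorithm starts from a uniformly random assignment. As long as some clause is falsified, it picks such a clause uniformly and flips a uniformly chosen variable of it.

### 1.1 Studying Hardness Distributions

Logically equivalent formulas can differ greatly in how hard they are for SLS solvers [LW20]. Lorenz and Wörz [LW22] model this effect by the procedure Alfa. In their theoretical analysis, one is given a satisfiable formula $F$ and a pool $\mathbb L$ of implied clauses of equal width. Each clause of the pool is put into a set $\mathbf L$ independently with probability $p$, and SRWA is run on $F\cup\mathbf L$. The *hardness* is
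$$\mathbf H=\mathbb E[\text{number of flips on }F\cup\mathbf L\mid\mathbf L].$$
As in the body of [LW22], the walk itself performs no restarts.

The Strong Conjecture of [LW22] says that $\mathbf H$ follows a Johnson SB distribution. This family has the lognormal distributions as limits. The Main Result of [LW22] expresses $\mathbf H$ recursively through infinite sums of products of one-step probabilities. It shows that each of these probabilities is asymptotically Johnson SB distributed as the numbers of falsified pool clauses grow. As the authors note, this does not prove the conjecture. The factors are dependent, and a run may involve exponentially many of them.

### 1.2 Our Results

#### 1.2.1 The Law of the Hardness

Fix $\ell\ge3$ and let
$$\lambda(\rho)=(1-\rho)-(1-\rho)^\ell .$$
Let $\rho_*$ be the unique solution of $\lambda(\rho)=\rho$ in $(0,1)$. For $1\le j\le\ell$ put
$$h_j(\rho)=\frac j\rho-\frac{\ell-j}{\lambda(\rho)},\qquad \omega_j=\int_0^{\rho_*}\rho^j(1-\rho)^{\ell-j}h_j(\rho)\,d\rho,\qquad \kappa_\ell=\frac{2^\ell-1}{\ell^2}\sum_{j=1}^\ell\binom\ell j\omega_j^2 .$$
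Since $\omega_\ell=\rho_*^\ell$, we have $\kappa_\ell>0$. For $\ell=3$ one finds $\rho_*=(3-\sqrt5)/2$ and $\kappa_3\approx0.030$. We write $\Phi$ for the standard normal distribution function.

**Theorem 1.** Let $F=F_n$ be uniquely satisfiable CNF formulas in $n$ variables, and let $\mathbb L$ consist of all clauses of width $\ell$ implied by $F$. Let $p=p(n)$ be bounded away from 1 and put $m=p|\mathbb L|$. Assume that
$$m\ge n^{1.99}\quad\text{and every variable occurs in at most }\Delta:=\sqrt m\,n^{-0.99}\text{ clauses of }F.\tag{1}$$
Set $\sigma_n^2=\kappa_\ell(1-p)n^2/m$. Then there are numbers $\mu_n=n\int_0^{\rho_*}\log(\lambda(\rho)/\rho)\,d\rho+o(n)$ such that
$$\sup_{t>0}\left|\mathbb P[\mathbf H\le t]-\Phi\!\left(\frac{\log t-\mu_n}{\sigma_n}\right)\right|\longrightarrow0 .$$
In particular, the Kolmogorov distance between the law of $\mathbf H$ and a suitable Johnson SB distribution tends to 0.

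For constant $p$ and large $n$, condition (1) holds for every $k$-CNF once $\ell\ge2k$. For formulas with polylogarithmically many occurrences per variable, it holds for every $\ell\ge3$ and all $m\ge n^{1.99}$.

The theorem shows a transition at $m\asymp n^2$:

- If $m/n^2\to\infty$, then $\mathbf H/e^{\mu_n}\to1$ in probability, with Gaussian fluctuations.
- If $m/n^2\to c\in(0,\infty)$, then $\mathbf H/e^{\mu_n}$ converges to the long-tailed law $\operatorname{LogN}(0,\kappa_\ell/c)$.
- If $n^{1.99}\le m=o(n^2)$, then $\mathbf H$ spreads over an unbounded number of orders of magnitude. Restarting Alfa with fresh clauses then saves an unbounded factor (Corollary 12).

Corollary 11 gives a similar limit law when $F$ is a dense planted random formula of size comparable to $\mathbf L$.

#### 1.2.2 No Such Law Holds in General

The Main Result of [LW22] allows arbitrary formulas and pools. In that generality, its conclusion does not pass from the one-step probabilities to the hardness.

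**Theorem 2.** Fix $p\in(0,1)$. There are satisfiable 4-CNFs $F_k$, pools of implied clauses of width 5, and numbers $c_k>0$ with the following properties. Every non-solution of $F_k$ falsifies at least $\binom k4$ pool clauses, and $\mathbf H/c_k$ converges in distribution to $\operatorname{Bin}(2,p)$. For large $k$, the Kolmogorov distance from the law of $\mathbf H$ to the family of all Johnson SB distributions is bounded away from 0.

### 1.3 Previous Work on Runtime Distributions

Lognormal fits for the cost of search were reported in [FRV97, ATC13], and for Alfa in [WL21]. The closest theoretical work is [LW22]. Restarts were shown to be useful under the assumption of lognormal runtimes in [Lor18], and of sufficiently regular long-tailed runtimes in [LW22].

Alekhnovich and Ben-Sasson [ABS07] proved an exponential lower bound for the walk on planted 3-CNFs of large density. For uniformly random formulas see [CHH17]. Non-rigorous mean-field descriptions of the exponential regime appear in [SM03, BHW03]. These works concern the growth rate of the runtime and give no limit law for the hardness.

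For the dilute Curie–Weiss model, Bovier, Marello and Pulvirenti [BMP21] determine a mean transition time up to a random factor of constant order. Their method uses reversibility, which SRWA lacks.

We adapt three established ideas. Tracking the distance to a solution is the basis of Schöning's analysis [Sch02]. Deducing local equilibrium from entropy dissipation comes from the theory of hydrodynamic limits [GPV88]. Cancelling a fluctuating term by a corrector is the perturbed test function method [Eva89], which we use in its exponential form [FK06].

### 1.4 Outline of This Paper

Section 2 fixes notation and lists the inequalities we cite. Section 3 proves Theorem 1 and its corollaries. Section 4 proves Theorem 2.

## 2 Preliminaries

### 2.1 Basic Notation

We write $X\lesssim Y$ for $X=O(Y)$. Implied constants and the constants $c,C>0$ depend only on $\ell$, and $n$ is always large. "With high probability" (whp) means with probability $1-o(1)$ over $\mathbf L$. The symbol "const" stands for a number that does not depend on $\mathbf L$.

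Fix a solution of $F$. We identify an assignment with the set $x\subseteq[n]$ of variables on which it differs from that solution. Flipping variable $i$ gives $x\oplus i$.

A clause of width $\ell$ that the solution satisfies is a pair $K=(A,B)$ with $|A|=\ell$ and $\emptyset\ne B\subseteq A$. It is falsified by $x$ exactly when $x\cap A=B$. Until Section 4, $\mathbb L$ is the set of all these clauses, and $\eta_K=\mathbb 1\{K\in\mathbf L\}-p$.

*Level* $k$ is the set $S_k=\{x:|x|=k\}$. We put $\hat k=\min(k,n-k)+1$, so that $|S_k|\le n^{\hat k}$. The uniform average of a function $\psi$ on a level is $\langle\psi\rangle$. For $\psi\ge0$ we set $\operatorname{Ent}\psi=\langle\psi\log(\psi/\langle\psi\rangle)\rangle$.

### 2.2 Tools From Probability

Below, $t\ge1$ and $\|\cdot\|_t$ is the $L^t$ norm.

**(T1) Bernstein's inequality** [BLM13]. Let $X=\sum_Kc_K\eta_K$ with $|c_K|\le b$ and $p\sum c_K^2\le v$. Then
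$$\mathbb P[|X|\ge s]\le2e^{-s^2/(2v+2bs/3)},\qquad\|X\|_t\lesssim\sqrt{tv}+tb,$$
and $\mathbb Ee^{sX}\le e^{s^2v}$ whenever $|s|b\le1$.

**(T2) Talagrand's inequality**, in the two-sided form of [KR05]. Let $c_K$ be Euclidean vectors with $|c_K|\le b$ and $p\sum_K(c_K\cdot y)^2\le v$ for all unit vectors $y$. Then $Z=|\sum_Kc_K\eta_K|$ satisfies
$$\|Z-\mathbb EZ\|_t\lesssim\sqrt{t(v+b\,\mathbb EZ)}+tb .$$

**(T3) The logarithmic Sobolev inequality on a level** ([LY98], see also [FOW18, Theorem 1]). Let $0<k<n$ and let $x$ be uniform in $S_k$. Obtain $x'$ by swapping a uniform element of $x$ for a uniform non-element. Then
$$\operatorname{Ent}\varphi^2\lesssim\hat k\log n\cdot\mathbb E(\varphi(x)-\varphi(x'))^2 .$$

**(T4) Bounded differences** [Mau79]. If a swap changes $\psi:S_k\to\mathbb R$ by at most $b$, then $\|\psi-\langle\psi\rangle\|_t\lesssim b\sqrt{tn}$.

**(T5) The entropy inequality** [BLM13]. For $\psi\ge0$ and any $Y$, we have $\langle\psi Y\rangle\le\operatorname{Ent}\psi+\langle\psi\rangle\log\langle e^Y\rangle$.

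### 2.3 Probability Distributions

A random variable $X\in(a,b)$ is *Johnson SB distributed* if $\log\frac{X-a}{b-X}$ is normal with positive variance. If $Y$ is lognormal, then $Y/(1+Y/b)$ is Johnson SB distributed on $(0,b)$ and tends to $Y$ as $b\to\infty$. Every lognormal law is therefore a limit of Johnson SB laws in *Kolmogorov distance*, the supremum distance between distribution functions.

## 3 The Hardness Is Asymptotically Lognormal

### 3.1 Proof Overview

Define
$$D=p\binom{n-1}{\ell-1}=\frac{\ell m}{(2^\ell-1)n},\qquad\mathbf G=\frac1D\sum_{K=(A,B)\in\mathbb L}\omega_{|B|}\,\eta_K .$$
Theorem 1 follows from an expansion that does not need $F$ to be uniquely satisfiable.

**Theorem 3.** Let $F$ be any CNF formula, possibly empty, that is satisfied by the fixed assignment. Under (1), there are numbers $\mu_n=n\int_0^{\rho_*}\log(\lambda(\rho)/\rho)\,d\rho+o(n)$ such that whp
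$$\log\mathbf H=\mu_n-\mathbf G+O\big(n^{-0.03}\sqrt{n/D}\big).$$

The proof has three parts. Section 3.3 shows that the visits of the walk are well spread over each level. This reduces $\log\mathbf H$ to a comparison between the time spent at a level close to the solution and at a level close to $\rho_*n$. Section 3.4 constructs a corrector $u$ that absorbs the first-order effect of $\mathbf L$. Section 3.5 weights the visits by $e^u$ and shows that the weighted time grows almost deterministically between the two levels. Removing the weight produces the term $-\mathbf G$.

### 3.2 Glossary of Notations

**Scales.** We use
$$\theta=(nD)^{-1/2},\quad\tau=n\theta=\sqrt{n/D},\quad q=n^{0.03},\quad\delta=n^{-0.1},\quad\Lambda=\delta^{-1}\log n,$$
and the levels $d_0=\lceil\delta n\rceil$, $d_1=\lfloor(\rho_*-\delta)n\rfloor$ and $d_2=\lceil(\rho_*+\delta)n\rceil$. Condition (1) gives
$$D\gtrsim n^{0.99},\qquad n^{-\ell}\le\tau\lesssim n^{0.005},\qquad\theta\lesssim n^{-0.995},\qquad\Delta/D\lesssim n^{0.01}\theta .\tag{2}$$

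**Flip weights.** Let $w_i(x)$ be the sum of $\ell/(D|K|)$ over all clauses $K\in F\cup\mathbf L$ that contain variable $i$ and are falsified by $x$. Here $|K|$ is the width. Split $w_i=w_i^L+w_i^F$ into the contributions of $\mathbf L$ and of $F\setminus\mathbf L$.

Put $I^\downarrow(x)=x$ and $I^\uparrow(x)=[n]\setminus x$. For a direction $*\in\{\uparrow,\downarrow\}$ let
$$W^*(x)=\frac1n\sum_{i\in I^*(x)}w_i(x),\qquad W=W^\uparrow+W^\downarrow .$$
At $x$, the walk flips variable $i$ with probability $w_i(x)/(nW(x))$.

**Mean weights.** Let $\bar w_i(x)=\mathbb Ew_i^L(x)$. On level $k$, this equals 1 for $i\in x$ and $1-\binom{n-1-k}{\ell-1}/\binom{n-1}{\ell-1}$ for $i\notin x$. The latter value is at least $k/n$. The corresponding totals satisfy
$$\bar W_k^\downarrow=k/n,\qquad\lambda(k/n)\le\bar W_k^\uparrow\le\lambda(k/n)+O(1/n).$$

**Drift.** The function $\lambda(\rho)/\rho=\sum_{t=1}^{\ell-1}(1-\rho)^t$ has derivative in $[-\ell^2,-1]$, and $\lambda(\rho)-\rho$ has derivative at least $-2$. Hence
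$$\rho(\rho_*-\rho)\le\lambda(\rho)-\rho\le2(\rho_*-\rho)\qquad(0\le\rho\le\rho_*).\tag{3}$$

### 3.3 Analysis of the Visits to Each Level

#### Step 1: The weights are close to their means

For $x\in S_k$ with $k\ge1$ and a direction with $I^*(x)\neq\emptyset$, define
$$\varepsilon^*(x)=\frac{W^*(x)}{\bar W_k^*}-1,\qquad\chi^*(x)^2=\frac1{|I^*(x)|}\sum_{i\in I^*(x)}\Big(\frac{w_i(x)}{\bar w_i(x)}-1\Big)^2 .$$

**Lemma 4.** Whp the following hold for all such $k$ and $*$.

(a) $\varepsilon^*\ge-1/2$ on $S_k$. In particular, $\emptyset$ is the only solution of $F\cup\mathbf L$.

(b) Every $\psi\ge0$ on $S_k$ with $\langle\psi\rangle\le1$ satisfies $\langle\psi|\varepsilon^*|\rangle\lesssim\sqrt{(\operatorname{Ent}\psi+n^{0.02})/(D\hat k)}$.

(c) $(\chi^*)^2\lesssim n^{0.02}\log^2n/\hat k$ on $S_k$.

*Proof.* Write $I=I^*(x)$. Let $N_1$ be the common value of $D\bar w_i$ for $i\in I$, and let $N=|I|N_1$. In both directions, $N_1\gtrsim D\hat k/n$ and $N\gtrsim D\hat k$.

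We first treat $F$. Every falsified clause contains a variable of $x$. Therefore
$$0\le Dw_i^F\le\ell\Delta,\qquad D\sum_{i\in I}w_i^F\le\ell\Delta\min(k,|I|)\lesssim\Delta N/D .$$
So $F$ contributes a nonnegative term $O(\Delta/D)$ to $\varepsilon^*$. Its contribution to $(\chi^*)^2$ is $O(\Delta^2/(DN_1))=O(1/\hat k)$. By (2), both are within the claimed bounds.

The contribution of $\mathbf L$ to $\varepsilon^*$ is $X/\sqrt N$, where $X=DN^{-1/2}\sum_{i\in I}(w_i^L-\bar w_i)$. By (T1), $\mathbb P[|X|\ge s]\le2e^{-cs^2}$ for $s\le\sqrt N$. Since $|S_k|\le n^{\hat k}$, a union bound shows that whp $|X|\le\sqrt N/2$ everywhere. This proves (a).

The tail bound also gives $\mathbb E[e^{cX^2/2};\,|X|\le\sqrt N/2]=O(1)$. By Markov's inequality, whp $\langle e^{cX^2/2}\rangle\le n^2$ for all $k$ and $*$. Then (T5) yields $\langle\psi X^2\rangle\lesssim\operatorname{Ent}\psi+\log n$, and Cauchy–Schwarz gives (b).

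For (c), apply (T2) to the vector $Y=D(w_i^L-\bar w_i)_{i\in I}$. Here $b=\sqrt\ell$, $v=\ell N_1$ and $\mathbb E|Y|\le\sqrt N$. With $t=3\hat k\log n$, we get $|Y|^2\lesssim N+tN_1+t^2$ except with probability $e^{-t}$. Whp this holds for all $x$. The contribution of $\mathbf L$ to $(\chi^*)^2$ is then
$$\frac{|Y|^2}{NN_1}\lesssim\frac n{D\hat k}+\frac{\log n}D+\frac{n\log^2n}{D^2}\lesssim\frac{(\tau^2+\tau^4)\log^2n}{\hat k}.\qquad\square$$

#### Step 2: The visits are well spread

Assume the event of Lemma 4. Each flip approaches the solution with positive probability, so $\mathbf H$ is finite. For $x\ne\emptyset$, let $g(x)$ be the expected number of visits to $x$ divided by $W(x)$, and put $g(\emptyset)=0$. Counting arrivals at $x\neq\emptyset$ gives
$$g(x)W(x)=2^{-n}+\frac1n\sum_ig(x\oplus i)\,w_i(x\oplus i).\tag{4}$$
For $k\ge1$, let $M_k=\sum_{x\in S_k}g(x)$. Let $\nu_k$ be the probability measure $g/M_k$ on $S_k$, and let $f_k$ be its density with respect to the uniform measure.

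**Lemma 5.** On the event of Lemma 4, $\langle f_k^2\rangle\le e^q$ for all $1\le k\le n$.

*Proof.* Choose $d$ to maximize $\langle f_d^2\rangle=:e^t$, and suppose that $t>q$. Put $\varphi_k=e^{-t/2}f_k$ and $s=\operatorname{Ent}(\varphi_d^2)/(\hat d\log n)$. Jensen's inequality gives
$$\operatorname{Ent}f_k\le t\le\operatorname{Ent}\varphi_d^2\le\log|S_d|$$
for all $k$. Hence $q/(\hat d\log n)\le s\le1$, and by (2),
$$\frac{\log n}D=o(s),\qquad\frac{n^{0.02}\log^2n}{\hat d}=o(s).\tag{5}$$

Let $k\in\{d-1,d+1\}\cap[1,n]$, and let $*$ be the direction from $k$ to $d$. Write $\mathbb E_k$ for the average over all pairs $y\in S_k$, $x=y\oplus i\in S_d$. Both marginals are uniform. Put $z=w_i(y)/\bar w_i(y)$, $P_k=M_k\bar W_k^*$ and $\pi=2^{-n}|S_d|$. Multiplying (4) by a function $\psi$ and summing over $S_d$ gives
$$M_d\langle f_dW\psi\rangle=\pi\langle\psi\rangle+\sum_kP_k\,\mathbb E_k[f_k(y)\,z\,\psi(x)].\tag{6}$$

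First take $\psi=1$. Let $\bar W=\bar W_d^\uparrow+\bar W_d^\downarrow$. The function $W/\bar W-1$ is a convex combination of the $\varepsilon^*$, so Lemma 4(b) applies to it too. By (5), all relative errors are $O(\sqrt{s\log n/D})=o(s)$. Thus
$$M_d\bar W\ge(1-o(s))\Big(\pi+\sum_kP_k\Big).\tag{7}$$

Next we prepare the choice $\psi=e^{-t}f_d$. Let $\mathcal E_k=\mathbb E_k(\varphi_k(y)-\varphi_d(x))^2$. Two sets that differ by a swap are both adjacent to their union and to their intersection. Passing through this common neighbor in (T3) gives
$$\operatorname{Ent}\varphi_k^2+\operatorname{Ent}\varphi_d^2\lesssim\hat d\log n\cdot\mathcal E_k .$$
On the one-point level $n$ the entropy is zero, so that case is included. In particular, $\mathcal E_k\gtrsim s$.

Now write
$$\varphi_kz\varphi_d=\varphi_k\varphi_d+\varphi_k^2(z-1)+\varphi_k(z-1)(\varphi_d-\varphi_k).$$
Since $\langle\varphi_k^2\rangle\le\langle\varphi_d^2\rangle=1$, Cauchy–Schwarz gives
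$$\mathbb E_k[\varphi_kz\varphi_d]\le1-\tfrac12\mathcal E_k+\langle\varphi_k^2|\varepsilon^*|\rangle+\sqrt{\mathcal E_k}\,\max_{S_k}\chi^* .$$
By Lemma 4(b), the third term is $O(\sqrt{\mathcal E_k\log n/D})$. By Lemma 4(c) and (5), the last two terms are both $o(\mathcal E_k)$. So the right side is at most $1-cs$.

Likewise, $\langle\varphi_d^2W\rangle\ge(1-o(s))\bar W$. Since also $e^{-t}\le1-cs$, equation (6) with $\psi=e^{-t}f_d$ yields
$$(1-o(s))M_d\bar W\le(1-cs)\Big(\pi+\sum_kP_k\Big).$$
This contradicts (7). $\square$

#### Step 3: Reduction to two levels

**Lemma 6.** On the event of Lemma 4,
$$\log\mathbf H=\text{const}+\log(M_{d_1}/M_{d_0})+O(\tau\sqrt{q\delta}).$$
Moreover, $\log\mathbf H=n\int_0^{\rho_*}\log(\lambda(\rho)/\rho)\,d\rho+o(n)$, and $M_d\ge e^{cd}$ for $d_0\le d\le d_1$.

*Proof.* The expected number of steps from level $d$ to level $d-1$ is $J_d=M_d\nu_d(W^\downarrow)$. Let $x_0$ be the initial assignment and let $\varrho_d=\nu_d(W^\uparrow)/\nu_d(W^\downarrow)$. Every run ends at level 0. Comparing its upward and downward crossings gives
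$$J_1=1-2^{-n},\qquad J_{d+1}=\varrho_dJ_d+\mathbb P[|x_0|>d],\qquad\mathbf H=2\sum_{d=1}^nJ_d-\frac n2 .\tag{8}$$
Define $\bar J_d$ by the same recursion with $\bar\varrho_d=\bar W_d^\uparrow/\bar W_d^\downarrow$ in place of $\varrho_d$.

Lemma 5 gives $\operatorname{Ent}f_d\le q$. By Lemma 4(b),
$$\nu_d(W^*)=\bar W_d^*\Big(1+O\big(\sqrt{q/(D\hat d)}\big)\Big).\tag{9}$$
All terms of the recursion are nonnegative. Summing the relative errors therefore gives
$$|\log(J_d/\bar J_d)|\lesssim\sqrt{qd/D}\le\tau\sqrt q .\tag{10}$$

Let $d_*=\lfloor\rho_*n\rfloor$. For $d\le d_*$ we have $\bar\varrho_d\ge1+\rho_*-d/n$. For $d\ge d_*$ we have $\bar\varrho_d\le1+\rho_*-d/n+O(1/n)$. On the window $[d_1,d_2]$ we have $\bar\varrho_d=1+O(\delta)$. Consequently:

- $\bar J_d\ge e^{cd}$ for $d_0\le d\le d_2$;
- $\bar J_d\le e^{-c\delta^2n}\bar J_{d_*}$ outside the window;
- $\log\sum_d\bar J_d=\sum_{d<d_*}\log\bar\varrho_d+O(\log n)$.

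The last sum is $n\int_0^{\rho_*}\log(\lambda(\rho)/\rho)\,d\rho+o(n)$. Together with (9) and (10), this proves the last two claims.

By (10), the levels outside the window contribute a fraction at most $e^{-\sqrt n}$ of $\mathbf H$. Inside the window, the additive term in the recursion is exponentially small relative to $J_d$ and $\bar J_d$. Summing (9) over the $O(\delta n)$ levels of the window shows that there
$$\log(J_d/\bar J_d)=\log(J_{d_1}/\bar J_{d_1})+O(\tau\delta\sqrt q).$$
Hence $\log\mathbf H=\text{const}+\log M_{d_1}+O(\tau\delta\sqrt q)$. Finally, (9) and (10) give $\log M_{d_0}=\text{const}+O(\tau\sqrt{q\delta})$. $\square$

### 3.4 Analysis of the Corrector

The error $\tau\sqrt q$ in (10) exceeds the fluctuation of order $\tau$ that we want to identify. Between $d_0$ and $d_1$ we therefore need a finer argument.

Fix $K=(A,B)$ with $|B|=j$, and abbreviate $\lambda=\lambda(\rho)$. For a function $U$ on the subsets $y$ of $A$, let
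$$\mathcal Q_\rho U(y)=\frac\lambda\rho\sum_{i\in y}\big(U(y\oplus i)-U(y)\big)+\frac\rho{1-\rho}\sum_{i\in A\setminus y}\big(U(y\oplus i)-U(y)\big).$$
For $d_0/n\le\rho\le(d_1+1)/n$, define $U_K(\rho,y)$ by the linear differential equation
$$\partial_\rho U_K=\frac{\mathcal Q_\rho U_K}{\lambda-\rho}+h_j(\rho)\,\mathbb 1\{y=B\},\qquad U_K(d_0/n,\cdot)=0 .\tag{11}$$

**Lemma 7.** We have $|U_K|\lesssim\log n$, $|\partial_\rho U_K|\lesssim\Lambda$ and $|\partial_\rho^2U_K|\lesssim\Lambda^2$. Moreover, $U_K(d_1/n,y)=\omega_j+O(\sqrt\delta\log n)$ for all $y$.

*Proof.* The operator $\mathcal Q_\rho$ generates $\ell$ independent two-state chains. So the propagator of the homogeneous equation from $t$ to $\rho$ is a tensor product of $\ell$ stochastic $2\times2$ matrices. The two rows of each matrix have total variation distance
$$\exp\Big(-\int_t^\rho\frac{\lambda(s)/s+s/(1-s)}{\lambda(s)-s}\,ds\Big)\le\sqrt{\frac{\rho_*-\rho}{\rho_*-t}},$$
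where we used (3) and $\lambda(s)\ge s$.

Since $|h_j(t)|\le\ell/t$, variation of constants gives $|U_K|\lesssim\log n$. It also bounds the oscillation of $U_K(d_1/n,\cdot)$ by
$$C\sqrt\delta\int_\delta^{\rho_*}\frac{dt}{t\sqrt{\rho_*-t}}\lesssim\sqrt\delta\log n .$$
The derivative bounds follow from (11) and its derivative, because $\rho\ge\delta$ and $\lambda-\rho\gtrsim\delta$.

It remains to compute one average of $U_K(d_1/n,\cdot)$. Let $\mathbb E_\rho$ be the expectation when $y$ contains each element of $A$ independently with probability $\rho$. For any fixed $U$,
$$\mathbb E_\rho\mathcal Q_\rho U=(\rho-\lambda)\sum_{i\in A}\mathbb E_\rho\big[U(y\cup\{i\})-U(y\setminus\{i\})\big]=(\rho-\lambda)\frac d{d\rho}\mathbb E_\rho U .$$
Thus (11) gives $\frac d{d\rho}\mathbb E_\rho U_K(\rho,\cdot)=\rho^j(1-\rho)^{\ell-j}h_j(\rho)$. This function is bounded on $(0,\rho_*)$. So the average at $\rho=d_1/n$ is $\omega_j+O(\delta)$. $\square$

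For $d_0\le|x|\le d_1+1$, define the *corrector*
$$u(x)=\frac1D\sum_{K=(A,B)\in\mathbb L}\eta_K\,U_K(|x|/n,\,x\cap A),\qquad\nabla_i=u(x\oplus i)-u(x).$$
It vanishes on level $d_0$. With $\rho=|x|/n$, put
$$V^*(x)=\frac1n\sum_{i\in I^*(x)}w_i(x)e^{\nabla_i},\qquad R=\frac\rho\lambda V^\uparrow+\frac\lambda\rho V^\downarrow-W .$$
We use $V^\downarrow$ and $R$ only above level $d_0$. In the next lemma, expectations and norms refer to $\mathbf L$ together with an independent uniform $x\in S_d$.

**Lemma 8.** Uniformly for $d_0\le d\le d_1$:

(a) $\mathbb Ee^{6|u|}\le e^{o(q)}$. For $d=d_1$, also $\|u-\mathbf G\|_q\lesssim\tau\sqrt{q\delta}\log n$.

(b) $\|V^*-\bar W_d^*\|_q+\|W^*-\bar W_d^*\|_q\lesssim\theta n^{1/4}$.

(c) For $d>d_0$ there is a deterministic number $R_d$ with $\|R-R_d\|_q\lesssim\Lambda^3q^2/(n\sqrt D)$.

*Proof.* Part (a) follows from (T1) and Lemma 7, since $\tau^2\log^2n=o(q)$.

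Put $\zeta_i=w_i^L-\bar w_i$. For fixed $x$, both $\nabla_i$ and $\zeta_i$ are linear forms in the $\eta_K$. By Lemma 7, the coefficient of $\eta_K$ in either form is
$$O\Big(\frac\Lambda D\big(\mathbb 1\{i\in A\}+1/n\big)\Big).\tag{12}$$
Hence (T1) gives
$$\|\nabla_i\|_{6q}+\|\zeta_i\|_{6q}\lesssim\Lambda\sqrt{q/D},\qquad\|e^{|\nabla_i|}\|_{2q}\lesssim1 .\tag{13}$$

For (b), the linear part of $V^*-\bar W_d^*$ is $\frac1n\sum_{i\in I^*}(\zeta_i+\bar w_i\nabla_i)$. Its coefficients are $O(\Lambda/(nD))$, so its norm is $O(\Lambda\theta\sqrt q)$. By (13) and Hölder's inequality, the rest has norm $O(\Lambda^2q/D+\Delta/D)$. Since $1/D=\theta\tau$, both bounds are $O(\theta n^{1/4})$. The same argument without $\nabla_i$ handles $W^*$.

For (c), let $r_i=\lambda/\rho$ if $i\in x$ and $r_i=\rho/\lambda$ otherwise. These numbers are bounded. Expanding the exponential in $nR=\sum_iw_i(r_ie^{\nabla_i}-1)$ gives
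$$nR=\sum_i\bar w_i(r_i-1)+T_1+T_2+T_3+T_4,$$
where
$$T_1=\sum_i\big(\zeta_i(r_i-1)+\bar w_ir_i\nabla_i\big),\quad T_2=\sum_ir_i\big(\zeta_i\nabla_i+\tfrac12\bar w_i\nabla_i^2\big),\quad T_3=\sum_iw_i^F(r_i-1),$$
and $T_4$ is the remainder. The first sum depends only on $d$. We show that each $T_j$ is within $O(\Lambda^3q^2/\sqrt D)$ of a deterministic number in $L^q$.

*The linear term.* For $i\in x$ we have $\bar w_ir_i=\lambda/\rho$. For $i\notin x$ we have $\bar w_ir_i=\rho/(1-\rho)+O(1/n)$. By Taylor's formula and Lemma 7, $D$ times the coefficient of $\eta_K$ in $T_1$ equals
$$(\lambda-\rho)h_{|B|}(\rho)\,\mathbb 1\{x\cap A=B\}+\mathcal Q_\rho U_K+(\rho-\lambda)\partial_\rho U_K+O(\Lambda^2/n).$$
The three main terms come from the $\zeta_i$, from the $\nabla_i$ with $i\in A$, and from the $\nabla_i$ with $i\notin A$. They cancel by (11). So (T1) gives $\|T_1\|_q\lesssim\Lambda^2\theta\sqrt q$.

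*The quadratic term.* We have $T_2=\frac14Z_+^2-\frac14Z_-^2+\frac12Z_0^2$. Here $Z_\pm$ and $Z_0$ are the Euclidean norms of the vectors $(\sqrt{r_i}(\zeta_i\pm\nabla_i))_i$ and $(\sqrt{r_i\bar w_i}\,\nabla_i)_i$.

Fix $x$ and let $Z$ be one of these norms. By (12), we can apply (T2) with $b\lesssim\Lambda/D$ and $\mathbb EZ\lesssim\Lambda\tau$. We may take $v\lesssim\Lambda^2/D$, because every unit vector $y$ satisfies
$$p\sum_K\Big(\sum_{i\in A}|y_i|+\frac1n\sum_i|y_i|\Big)^2\lesssim p\sum_K\Big(\sum_{i\in A}y_i^2+\frac1n\Big)\lesssim D .$$
Hence $\|Z-\mathbb EZ\|_{2q}\lesssim\Lambda\sqrt{q(1+\tau)/D}$. With (2), this gives $\|Z^2-(\mathbb EZ)^2\|_q\lesssim\Lambda^2q/\sqrt D$. The definition of $Z$ does not involve $F$ and is invariant under permuting the variables. So $\mathbb EZ$ is the same for all $x\in S_d$.

*The original formula.* We have $T_3=\sum_{K\in F}\mathbb 1\{K\notin\mathbf L\}\,c_K(x)$. On $S_d$, the number $c_K(x)=O(1/D)$ depends only on the variables of $K$. A swap changes $\mathbb E[T_3\mid x]$ by $O(\Delta/D)$. The difference $T_3-\mathbb E[T_3\mid x]$ is a linear form in at most $n\Delta$ of the $\eta_K$. By (T4) and (T1),
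$$\|T_3-\mathbb ET_3\|_q\lesssim\sqrt{qn}\,\Delta/D\lesssim q/\sqrt D .$$

*The remainder.* We have
$$|T_4|\lesssim\sum_i\big(|\nabla_i|^3+|\zeta_i|\nabla_i^2+w_i^F|\nabla_i|\big)e^{|\nabla_i|}.$$
By (13), Hölder's inequality and (2),
$$\|T_4\|_q\lesssim\frac{\Lambda^3q^{3/2}\tau^2+\Lambda\sqrt q\,n^{0.01}\tau}{\sqrt D}\lesssim\frac{\Lambda^3q^2}{\sqrt D}.\qquad\square$$

We now transfer these bounds to the weighted visits. Let $\tilde M_d=\sum_{x\in S_d}g(x)e^{u(x)}$, and let $\tilde\nu_d$ be the probability measure $ge^u/\tilde M_d$ on $S_d$.

**Lemma 9.** Whp the following hold for all $d_0\le d\le d_1$, wherever the terms are defined:
$$\tilde\nu_d(V^*),\ \tilde\nu_d(W^*)=\bar W_d^*+O(\theta n^{1/4}),\qquad\tilde\nu_d(R)=R_d+O\Big(\frac{\Lambda^3q^2}{n\sqrt D}\Big),$$
$$\frac{\langle e^u\rangle}{\tilde M_d}\le e^{-\sqrt n},\qquad\log\frac{\tilde M_{d_1}}{M_{d_1}}=\mathbf G+O(\tau\sqrt{q\delta}\log n).$$

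*Proof.* Lemma 8 bounds the $L^q$ norms of $O(n)$ functions $X$. For each of them, $\langle|X|^q\rangle^{1/q}\le2\|X\|_q$ except with probability $2^{-q}$. Whp these bounds hold together. By Markov's inequality, whp also $\langle e^{6|u|}\rangle\le e^q$ on every level.

Fix such an $\mathbf L$ in the event of Lemma 4. Norms now refer to the uniform measure on $S_d$. By Lemma 5,
$$\nu_d(e^u)\ge1/\nu_d(e^{-u})\ge e^{-Cq},\qquad\|f_de^u\|_{3/2}\le\|f_d\|_2\|e^u\|_6\le e^{Cq}.$$
Together with $M_d\ge e^{cd}$, the first bound proves the third claim.

The two bounds also show that the density $f$ of either $\nu_d$ or $\tilde\nu_d$ satisfies $\|f\|_{3/2}\le e^{Cq}$. Interpolating with $\|f\|_1=1$ gives $\|f\|_{q/(q-1)}\le\|f\|_{3/2}^{3/q}=O(1)$. So $\langle f|X|\rangle\lesssim\langle|X|^q\rangle^{1/q}$ by Hölder's inequality. This proves the first two claims.

For the last claim, take $d=d_1$. Convexity of $t\mapsto\log\nu_d(e^{tu})$ gives $\nu_d(u)\le\log\nu_d(e^u)\le\tilde\nu_d(u)$. Now apply the previous bound to $X=u-\mathbf G$. $\square$

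### 3.5 Putting Everything Together

**Lemma 10.** Whp, $\log(\tilde M_{d_1}/\tilde M_{d_0})=\text{const}+O(\tau n^{-0.03})$.

*Proof.* Write $\alpha_d=\tilde\nu_d(V^\uparrow)$, $\beta_d=\tilde\nu_d(V^\downarrow)$ and $\gamma_d=\tilde\nu_d(W)$. At level $d$, abbreviate $\rho=d/n$ and $\lambda=\lambda(d/n)$. Put $\epsilon=\theta n^{1/4}/\delta$, which is $O(n^{-0.645})$. By Lemma 9 and (3),
$$\alpha_d=\bar W_d^\uparrow+O(\delta\epsilon),\quad\beta_d=\rho+O(\delta\epsilon),\quad\gamma_d-\alpha_d-\beta_d=O(\delta\epsilon),\quad\alpha_d-\beta_d\gtrsim\delta .$$
For $d_0\le d<d_1$, define $z_d$ by
$$\frac{\tilde M_{d+1}}{\tilde M_d}=(1+z_d)\frac{\alpha_d}{\beta_{d+1}}.\tag{14}$$

For $d_0<d<d_1$, multiply (4) by $e^{u(x)}$ and sum over $S_d$. This gives
$$\gamma_d\tilde M_d=\alpha_{d-1}\tilde M_{d-1}+\beta_{d+1}\tilde M_{d+1}+O(\langle e^u\rangle).$$
After division by $\tilde M_d$, it reads
$$\alpha_dz_d-\beta_d\frac{z_{d-1}}{1+z_{d-1}}=\gamma_d-\alpha_d-\beta_d+O(e^{-\sqrt n}).\tag{15}$$

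We claim that $|z_d|\le C_1\epsilon$ for a large constant $C_1$. Since $u=0$ on level $d_0$, (8) gives
$$\beta_{d_0+1}\tilde M_{d_0+1}=J_{d_0+1}=\tilde M_{d_0}\tilde\nu_{d_0}(W^\uparrow)+O(1).$$
As $\alpha_{d_0}\gtrsim\delta$, we get $z_{d_0}=O(\epsilon)$. If the claim holds for $d-1$, then (15) gives
$$\alpha_d|z_d|\le(\alpha_d-c\delta)\,C_1\epsilon\,(1+2C_1\epsilon)+C\delta\epsilon\le\alpha_dC_1\epsilon,$$
because $\epsilon=o(\delta)$. This proves the claim.

Now linearize (15) and divide by $\lambda-\rho$:
$$z_d+\frac\rho{\lambda-\rho}(z_d-z_{d-1})=\frac{\gamma_d-\alpha_d-\beta_d}{\lambda-\rho}+O\Big(\frac{\epsilon^2+\epsilon/n}\delta\Big).\tag{16}$$
The factor $\rho/(\lambda-\rho)$ increases with $d$ and is $O(1/\delta)$. By summation by parts, the second term on the left sums to $O(\epsilon/\delta)$. Taylor's formula also gives
$$\log\frac{\alpha_d}{\beta_d}=\text{const}+\frac{\alpha_d}\lambda-\frac{\beta_d}\rho+O\Big(\frac{\epsilon^2+\epsilon/n}\delta\Big).\tag{17}$$
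The main terms of (16) and (17) add up to
$$\frac{\gamma_d-\frac\rho\lambda\alpha_d-\frac\lambda\rho\beta_d}{\lambda-\rho}=-\frac{\tilde\nu_d(R)}{\lambda-\rho}.$$

Sum the logarithm of (14) over $d$. The boundary terms $z_{d_0}$, $\log\alpha_{d_0}$ and $\log\beta_{d_1}$ are deterministic up to $O(\epsilon)$. We obtain
$$\log\frac{\tilde M_{d_1}}{\tilde M_{d_0}}=\text{const}-\sum_{d_0<d<d_1}\frac{\tilde\nu_d(R)}{\lambda-\rho}+O\Big(\frac{n\epsilon^2+\epsilon}\delta\Big).$$
By (2), the last error is $O(\tau n^{-0.19})$. By Lemma 9, the sum is deterministic up to
$$O\big(\Lambda^3q^2/(\delta\sqrt D)\big)=O(\tau n^{-0.04}\log^3n).\qquad\square$$

*Proof of Theorem 3.* Since $\tilde M_{d_0}=M_{d_0}$, we have
$$\log\frac{M_{d_1}}{M_{d_0}}=\log\frac{\tilde M_{d_1}}{\tilde M_{d_0}}-\log\frac{\tilde M_{d_1}}{M_{d_1}}.$$
Insert Lemmas 9 and 10 into Lemma 6, and note that $\sqrt{q\delta}\log n=o(n^{-0.03})$. This gives the expansion. Whp $\mathbf G=o(n)$, so Lemma 6 also gives the asymptotics of $\mu_n$. $\square$

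*Proof of Theorem 1.* A uniquely satisfiable formula implies exactly the clauses that its solution satisfies. So Theorem 3 applies. The variable $\mathbf G$ is a sum of independent centered terms, and
$$\operatorname{Var}\mathbf G=\frac{p(1-p)}{D^2}\binom n\ell\sum_{j=1}^\ell\binom\ell j\omega_j^2=\sigma_n^2 .$$
Since $p$ is bounded away from 1, $\sigma_n$ has the order of $\tau$. Each term of $\mathbf G$ is $O(1/D)=o(\sigma_n)$. By Lindeberg's theorem and Theorem 3, $(\log\mathbf H-\mu_n)/\sigma_n$ converges to a standard normal variable. The distribution functions converge uniformly because $\Phi$ is continuous. The Johnson SB statement follows from Section 2.3. $\square$

A random base formula may be much denser than (1) allows.

**Corollary 11.** Let $F$ be a planted formula that contains each clause of $\mathbb L$ independently with probability $p_0$. Assume that $p_0|\mathbb L|\ge n^{1.99}$, that $p_0=O(p)$, and that $p_0$ and $p$ are bounded away from 1. With probability $1-o(1)$, the formula $F$ is uniquely satisfiable and the law of $\mathbf H$ given $F$ is within Kolmogorov distance $o(1)$ of a lognormal law.

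*Proof.* Unique satisfiability is Lemma 4(a), applied to the sample $F$ with an empty base formula. The set $F\cup\mathbf L$ is a sample from $\mathbb L$ with probability $p'=p_0+p-p_0p\asymp p$. Apply Theorem 3 to this sample, again with an empty base formula, and let $D'$ be its value of $D$. By Markov's inequality, the conditional probability given $F$ that the expansion fails tends to 0 in probability.

Given $F$, the linear term is a constant plus $\frac1{D'}\sum_{K\notin F}\omega_{|B|}\eta_K$. With probability $1-o(1)$, a constant fraction of the clauses with $|B|=\ell$ lies outside $F$. The conditional variance then has order $n/D'$, and Lindeberg's theorem applies as before. $\square$

### 3.6 Restarts Are Useful Below the Transition

A restart of Alfa draws a new set $\mathbf L$ and a new initial assignment. We count only flips.

**Corollary 12.** In the setting of Theorem 1, let $m=o(n^2)$, so that $\sigma_n\to\infty$. For every fixed $s>0$ and large $n$, restarting Alfa after every $\lceil2e^{\mu_n}\rceil$ flips reduces its expected number of flips by a factor of at least $e^{s\sigma_n}$.

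*Proof.* We have $\mathbf H\le e^{\mu_n}$ with probability $1/2+o(1)$. By Markov's inequality, each round succeeds with probability at least $1/4-o(1)$. So the restarted algorithm needs at most $9e^{\mu_n}$ flips in expectation. Without restarts, the expectation is
$$\mathbb E\mathbf H\ge\big(\Phi(-s-1)-o(1)\big)\,e^{\mu_n+(s+1)\sigma_n}.\qquad\square$$

## 4 A Counterexample for General Formulas and Pools

We now prove Theorem 2. The formula contains a hard part that the walk almost always solves at the start, helped by other clauses. Two special pool clauses can disturb the hard part after this help has run out.

#### Step 1: The construction

Let $k\ge5$. The *core variables* are $V=\{v_1,\dots,v_k\}$, a set $T$ of $k^2$ further variables, and a variable $z$. The *core clauses* form three classes:

1. all clauses $t\vee v$ with $t\in T$ and $v\in V$;
2. the unit clauses $t\in T$, and all clauses of width 3 on $V$ that have a positive literal;
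3. the unit clause $z$.

Their only solution sets all core variables to true. Each core clause $K$ gets a private set $Y_K$ of new variables. The formula $F_k$ consists of the core clauses and all clauses $K\vee y$ with $y\in Y_K$.

The pool contains all extensions of a core clause $K$ to width 5 by literals over $Y_K$. It also contains the two *special clauses*
$$z\vee\bar v_1\vee\bar v_2\vee\bar v_3\vee\bar v_j,\qquad j\in\{4,5\}.$$
All pool clauses are implied by $F_k$. The number $\mathbf B$ of sampled special clauses has law $\operatorname{Bin}(2,p)$.

A falsified core clause $K$ has exactly $\binom{|Y_K|}{5-|K|}$ falsified extensions. This number is at least quadratic in $|Y_K|$. By (T1) and a union bound, whp the sampled fraction of them is $p+o(1)$ as $|Y_K|\to\infty$, for all assignments to $Y_K$ at once.

Take $|Y_z|=k$. For a parameter $r$, choose the other sizes so that the number of falsified extensions is asymptotic to $r^2$ in class 1 and to $r$ in class 2. For large $r$, every non-solution falsifies at least $\binom k4$ pool clauses.

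#### Step 2: The limit walk

Fix $k$ and the sampled clauses that contain $z$, and let $r\to\infty$. Whp the transition probabilities on the core variables and $Y_z$ converge, uniformly in the remaining variables, to those of the following walk:

- If a clause of class 1 or 2 is falsified, pick one uniformly from the first class that has a falsified clause. Each of its variables is the flipped one with probability $1/5$. With the remaining probability the step is idle.
- Otherwise, make an ordinary step on the clauses that contain $z$.

In both the original walk and the limit walk, every step sets a false core variable to true with probability at least $1/5$. So the runtimes have geometric tails, uniformly in $r$. It follows that $\mathbf H$ converges in probability to the hardness $\mathbf H_\infty$ of the limit walk. Choose $r=r(k)$ so large that $\mathbb P[|\mathbf H-\mathbf H_\infty|>1]\le1/k$.

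#### Step 3: The hardness of the limit walk

Variables of $T$ never become false. While both $T$ and $V$ contain a false variable, each non-idle step corrects a variable of $T$ or of $V$ with equal probability. By Chernoff's bound, $V$ is corrected first except with probability $e^{-\Omega(k^2)}$. In the exceptional case, correcting $V$ costs $O(k5^k)$ expected steps. Altogether, $T\cup V$ becomes all true after $O(k^2)$ expected steps.

At that time, $z$ is false with probability $1/2$. Put $N=p\binom k4$. With probability $1-o(1)$ as $k\to\infty$, every state in which $z$ is the only false core variable falsifies $(1+o(1))N$ clauses. Of these, $O(k)$ belong to $F_k$ and $\mathbf B$ are special.

A step from such a state corrects $z$ with probability $1/5+o(1)$. So if $z$ is false, there are $5+o(1)$ such steps in expectation. Each of them makes a variable of $V$ false with probability $(4/5+o(1))\mathbf B/N$.

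Let $\Gamma_k$ be the expected time to correct $V$ again after such a step. The non-idle steps of this repair form the mean-weight walk of Section 3 with $\ell=3$ and $n=k$, started at level 1. Counting crossings as in (8) gives $\Gamma_k\ge\prod_{d<\lfloor\rho_*k\rfloor}\bar\varrho_d=e^{\Omega(k)}$. Whp, therefore,
$$\mathbf H_\infty=(2+o(1))\,\mathbf B\,\Gamma_k/N+O(k^2).$$
With $c_k=2\Gamma_k/N$, we obtain $\mathbf H/c_k-\mathbf B\to0$ in probability.

#### Step 4: Distance from the Johnson SB family

The Johnson SB family is closed under scaling. Suppose that, along a subsequence, Johnson SB distribution functions $\Psi_k$ approach that of $\mathbf H/c_k$ uniformly. Then $\Psi_k\to(1-p)^2$ at $1/3$ and $2/3$, and $\Psi_k\to1-p^2$ at $4/3$ and $5/3$. In particular, these four points eventually lie in the support $(a_k,b_k)$.

On the support, the derivative of $\Phi^{-1}\circ\Psi_k$ is a positive multiple of $\frac1{x-a_k}+\frac1{b_k-x}$, so it is convex. By the mean value theorem, it is $o(1)$ at some point of $(1/3,2/3)$ and at some point of $(4/3,5/3)$. By convexity, it is $o(1)$ on all of $[2/3,4/3]$. This forces $(1-p)^2=1-p^2$, which is false for $0<p<1$. Theorem 2 follows. $\square$

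## 5 Conclusion

For uniquely satisfiable formulas with the full pool of implied $\ell$-clauses, and under the assumptions of Theorem 1, the hardness of SRWA is asymptotically lognormal. To leading order, its fluctuation depends only on how many sampled clauses have $1,2,\dots,\ell$ true literals under the solution. For general formulas and pools, the Johnson SB approximation can fail even when every non-solution falsifies many pool clauses.

Theorem 1 is a statement about convergence in distribution and does not describe the extreme tail for fixed $n$. It also does not cover samples of linear size, pools generated by bounded-width resolution, or the solvers probSAT and YalSAT, which appear in the experiments of [LW22]. We have not optimized the exponent $1.99$. It would be interesting to know whether the same law holds down to $m=n\operatorname{polylog}n$.
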